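\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}

\title{A Short Proof of Partial Ensemble Controllability for Bilinear
Schr\"{o}dinger Equations with a Non-Degenerate Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This note gives a short proof of a theorem of Chambrion on families of bilinear
quantum systems with coupling strength $\alpha\in[0,1]$. If two eigenstates are
joined by a non-degenerate transition, one small control approximately realizes any
transition probability between them that is continuous in $\alpha$ and vanishes at
$0$. Both original settings are covered: a bounded coupling, or a basis of
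eigenstates with nonnegative controls. The reduction to two levels follows from a
single identity. The two-level system is then steered by a cosine series or by one
chirped pulse. When one of the two eigenvalues is multiple, the original
non-degeneracy condition needs a correction, as two counterexamples show.
\end{abstract}

\section{INTRODUCTION}

\subsection{Control of quantum systems}

A closed quantum system driven by a field of intensity $u(t)$ is commonly modeled by
\begin{equation}\label{EQ_bilinear}
\ii\,\partial_t\psi=(-\Delta+V)\psi+u(t)W\psi ,
\end{equation}
where the real potentials $V$ and $W$ describe the free system and its coupling to
the field. For bounded $W$, exact controllability in the natural state space is
impossible \cite{bms}, so one usually asks for approximate controllability. It can
be obtained by geometric methods on Galerkin approximations \cite{Schrod2}, and
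transfers between eigenstates can be induced by weak resonant fields
\cite{periodic}.

\subsection{Ensemble controllability}

When one field acts on many copies of a system, the copies do not all feel it with
the same strength. One then replaces $W$ by $\alpha W$ in (\ref{EQ_bilinear}) and
looks for a control that works for all $\alpha$ in $[0,1]$ at once.

For two-level systems with two controls, Li and Khaneja \cite{LiKhaneja} solved
problems of this kind with Lie brackets and polynomial approximation. Pryor and
Khaneja \cite{Pryor} replaced the brackets by Fourier series; see also
\cite{LiangCheng}. Adiabatic chirped pulses give robust population inversion in
finite dimension \cite{Leghtas,Robin,LBS}. In infinite dimension, with one real
control, Chambrion \cite{Chambrion} showed that the populations of two levels can be
approximately prescribed as functions of $\alpha$. This last result, of which we
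know no other proof, is the subject of the present note.

\subsection{Framework and notations}\label{SEC_framework}

Let $H$ be a separable complex Hilbert space, whose product
$\langle\cdot,\cdot\rangle$ is antilinear in the first variable. We study
\begin{equation}\label{EQ_main}
\psi'=A\psi+\alpha u(t)B\psi,\qquad \alpha\in[0,1],
\end{equation}
where $A$ is skew-adjoint and $B$ is skew-symmetric. We fix two unit eigenvectors
$\phi_1,\phi_2$ of $A$ in the domain of $B$, with $A\phi_j=-\ii\lambda_j\phi_j$. We
set $b_{jk}=\langle\phi_j,B\phi_k\rangle$ and suppose throughout that
$$\omega:=\lambda_2-\lambda_1>0,\qquad b_{12}\neq0 .$$
For $\nu$ in $\mathbf{R}$, $P_\nu$ is the orthogonal projection on
$\ker(A+\ii\nu)$, which may be $\{0\}$. Following \cite{Chambrion}, we work in one
of two settings.

\begin{assumption}\label{ASS_bounded}
The operator $B$ is bounded.
\end{assumption}

\begin{assumption}\label{ASS_basis}
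The vectors $\phi_1,\phi_2$ belong to a Hilbert basis $\Phi\subset D(B)$ of
eigenvectors of $A$. The controls take values in a set $U\subset\mathbf{R}$ that
contains $0$ and $1/n$ for all $n\geq1$, and $A+uB$ is skew-adjoint for $u$ in $U$.
\end{assumption}

For piecewise constant $u$, let $\Upsilon^{u,\alpha}_{t,0}$ be the unitary
propagator of (\ref{EQ_main}). Under Assumption \ref{ASS_bounded} it is given by
Stone's theorem. Under Assumption \ref{ASS_basis} its existence is part of the
framework, as in \cite{Chambrion}. Set $\mathcal D=D(A)$ in the first case and
$\mathcal D=\mathrm{span}\,\Phi$ in the second. Besides conservation of the norm,
we use only the weak form of (\ref{EQ_main}): for $\xi$ in $\mathcal D$, the
function $\langle\xi,\psi(\cdot)\rangle$ is absolutely continuous and
\begin{equation}\label{EQ_weak}
\frac{\dd}{\dd t}\langle\xi,\psi\rangle=-\langle A\xi+\alpha uB\xi,\psi\rangle .
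\end{equation}

\begin{assumption}\label{ASS_nd}
The transition $(1,2)$ is non-degenerate:
\begin{enumerate}
\item $P_{\lambda_1-\omega}B\phi_1=P_{\lambda_2+\omega}B\phi_2=0$;
\item $P_{\lambda_2}B\phi_1=b_{21}\phi_2$ and $P_{\lambda_1}B\phi_2=b_{12}\phi_1$;
\item in the setting of Assumption \ref{ASS_basis} only,
$P_{\lambda_j}B\phi_j=b_{jj}\phi_j$ for $j=1,2$.
\end{enumerate}
\end{assumption}

The condition printed in \cite{Chambrion} forbids any coupling between two
eigenvalues at distance $\omega$ of which exactly one lies in
$\{\lambda_1,\lambda_2\}$. It implies item 1. Items 2 and 3 are automatic when
$\lambda_1$ and $\lambda_2$ are simple, whatever the multiplicity of the other
eigenvalues. They are not printed in \cite{Chambrion}, but the averaging result
\cite[Proposition 2]{periodic} used there requires them. The statement becomes false
if either is dropped (Section \ref{SEC_counter}).

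\subsection{Main result}

With this correction, \cite[Proposition 1]{Chambrion} is contained in the following
statement.

\begin{proposition}\label{PRO_main}
Suppose that Assumptions \ref{ASS_bounded} and \ref{ASS_nd} (resp.\ Assumptions
\ref{ASS_basis} and \ref{ASS_nd}) hold. Let
$(\hat\Upsilon^\alpha)_{\alpha\in[0,1]}$ be a continuous family of unitary operators
of $\mathrm{span}(\phi_1,\phi_2)$ with $\hat\Upsilon^0=\mathrm{Id}$, and let
$\varepsilon,\delta>0$. Then some piecewise constant control $u$ on an interval
$[0,T]$, with values in $[-\delta,\delta]$ (resp.\ in $U\cap[0,\delta]$), satisfies
$$\Big|\,|\langle\phi_j,\Upsilon^{u,\alpha}_{T,0}\phi_k\rangle|
-|\langle\phi_j,\hat\Upsilon^\alpha\phi_k\rangle|\,\Big|<\varepsilon$$
for all $\alpha$ in $[0,1]$ and all $j,k$ in $\{1,2\}$.
\end{proposition}

The proof in \cite{Chambrion} combines iterated Lie brackets, the quantitative
averaging theorem of \cite{periodic}, Poincar\'e recurrence, commutator estimates
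for Galerkin approximations and the Weyl--von Neumann theorem. None of these is
needed here. The main simplification is to follow only the two coordinates
$\langle\phi_j,\psi\rangle$, and to ask only that the other terms in their equations
tend to zero \emph{weakly}. As a result,
\begin{itemize}
\item one averaging argument serves both settings;
\item the hypothesis of \cite{Chambrion} on the essential spectrum of $A$ is no
longer needed;
\item the control takes only two values.
\end{itemize}
Apart from textbook analysis, the only result we quote is the Landau--Zener formula
(\ref{EQ_LZ}) for one explicit $2\times2$ equation. It is used only under Assumption
\ref{ASS_basis} with $b_{11}\neq b_{22}$, a case in which the argument of
\cite{Chambrion} is incomplete (Section \ref{SEC_comments}).

\subsection{Content of the paper}

Section \ref{SEC_finite} solves the problem for an auxiliary two-level system.
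Section \ref{SEC_infinite} shows that (\ref{EQ_main}) follows this system, and
completes the proof. Section \ref{SEC_examples} contains an illustration and the two
counterexamples.

\section{FINITE DIMENSIONAL PRELIMINARIES}\label{SEC_finite}

\subsection{Notations and result}

We write
$\sigma_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$,
$\sigma_2=\left(\begin{smallmatrix}0&-\ii\\ \ii&0\end{smallmatrix}\right)$,
$\sigma_3=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$.
Given a real constant $\kappa$, consider in $\mathbf{C}^2$ the systems
\begin{equation}\label{EQ_aux}
\ii x'=\alpha\begin{pmatrix}-\kappa&z(s)\\ \overline{z(s)}&\kappa\end{pmatrix}x,
\qquad\alpha\in[0,1].
\end{equation}
The control $z$ is a piecewise continuous complex function on a compact interval,
and $Y^\alpha$ denotes the propagator over the whole of this interval.

\begin{proposition}\label{PRO_two}
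Let $\kappa\in\mathbf{R}$, $r>0$ and $0<\varepsilon<1$. Let $f:[0,1]\to[0,1]$ be
continuous with $f(0)=1$. There is a control with $|z|\leq r$ such that
$\big||Y^\alpha_{11}|-f(\alpha)\big|<\varepsilon$ for all $\alpha$ in $[0,1]$.
\end{proposition}

We will twice use a consequence of compactness: functions $F_n$ on $[0,1]$ converge
uniformly to a continuous $F$ provided that $F_n(\alpha_n)\to F(\alpha)$ whenever
$\alpha_n\to\alpha$.

\subsection{If $\kappa=0$: a cosine series}

This case is the Fourier synthesis of \cite{Pryor}.

\begin{proof}(Proposition \ref{PRO_two}, $\kappa=0$)
Concatenating the constant controls $\pm r$ and $\pm\ii r$ yields any finite product
of factors $e^{\ii t\alpha\sigma_1}$ and $e^{\ii t\alpha\sigma_2}$, with real $t$
independent of $\alpha$. In particular it yields $e^{\ii t\alpha G_k}$, where
$$G_k=e^{\ii k\alpha\sigma_1/2}\sigma_2e^{-\ii k\alpha\sigma_1/2}
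=\cos(k\alpha)\sigma_2-\sin(k\alpha)\sigma_3 .$$
The function $\arccos f$ vanishes at $0$, so it is a uniform limit of functions
$\alpha h(\alpha)$ with $h$ continuous. Cosine polynomials are dense in $C([0,1])$.
Hence there are finitely many reals $a_k=a_{-k}$ such that
$\theta(\alpha)=\alpha\sum_ka_k\cos(k\alpha)$ is within $\varepsilon/2$ of
$\arccos f$. The sines cancel in $\sum_ka_kG_k$, so that
$$\prod_ke^{\ii a_k\alpha G_k/N}=e^{\ii\theta(\alpha)\sigma_2/N}+O(N^{-2})$$
uniformly in $\alpha$. These matrices are unitary, so $N$ repetitions of the product
give $Y^\alpha=e^{\ii\theta(\alpha)\sigma_2}+O(1/N)$. Thus
$Y^\alpha_{11}=\cos\theta(\alpha)+O(1/N)$, and we take $N$ large.
\end{proof}

\subsection{If $\kappa\neq0$: a chirped pulse}\label{SEC_chirp}

Now the resonance frequency of (\ref{EQ_aux}) depends on $\alpha$. A slow frequency
sweep meets the systems one after the other, and each responds to the amplitude of
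the pulse at that moment. This principle is familiar in NMR \cite{Tannus}, and a law
of the type (\ref{EQ_profile}) below appears in inverse scattering \cite{ZM}.

We use the Landau--Zener formula (\cite{Zener}; see also \cite[Appendix A]{ISN}):
for a real constant $q$, the propagator $V^{q,R}$ of
$\ii y'=(\tau\sigma_3+q\sigma_1)y$ from $\tau=-R$ to $\tau=R$ satisfies
\begin{equation}\label{EQ_LZ}
\lim_{R\to\infty}|V^{q,R}_{11}|=e^{-\pi q^2/2}.
\end{equation}

\begin{proof}(Proposition \ref{PRO_two}, $\kappa\neq0$)
Conjugation by $\sigma_1$ turns $(\kappa,z)$ into $(-\kappa,\bar z)$ and preserves
$|Y^\alpha_{11}|=|Y^\alpha_{22}|$. After rescaling time and $r$, we may therefore
assume $\kappa=1$. For a real polynomial $p$, take
$$z(s)=\frac1N\,p\Big(\frac{s}{N^2}\Big)e^{\ii s^2/N^2},\qquad -N^2\leq s\leq2N^2 .$$
Then $|z|\leq r$ for large $N$. We claim that, uniformly in $\alpha$,
\begin{equation}\label{EQ_profile}
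\lim_{N\to\infty}|Y^\alpha_{11}|=e^{-\pi(\alpha p(\alpha))^2/2}.
\end{equation}
This is enough. Indeed, $\big(-\frac2\pi\log\max(f,\varepsilon/2)\big)^{1/2}$ is
continuous and vanishes at $0$, so it is a uniform limit of polynomials
$\alpha p(\alpha)$.

Set $x=e^{\ii s^2\sigma_3/(2N^2)}y$, which does not change the moduli of the
coordinates, and $s=\alpha N^2+N\tau$. Equation (\ref{EQ_aux}) becomes
$$\ii\frac{\dd y}{\dd\tau}=(\tau\sigma_3+q_N(\tau)\sigma_1)y,\qquad
q_N(\tau)=\alpha p\Big(\alpha+\frac\tau N\Big),$$
on an interval that contains $[-N,N]$ and is contained in $[-2N,2N]$. There,
$|q_N|\leq C$ and $|q_N'|\leq C/N$, with $C$ depending only on $p$.

Let $1\leq R\leq N$. The matrix $\sigma_3+q_N\sigma_1/\tau$ commutes with the matrix
of the equation. Hence every solution of norm one satisfies, for $\tau\neq0$,
$$\Big|\frac{\dd}{\dd\tau}\Big\langle y,\Big(\sigma_3+\frac{q_N}{\tau}\sigma_1\Big)y
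\Big\rangle\Big|\leq\Big|\Big(\frac{q_N}{\tau}\Big)'\Big|\leq\frac{3C}{\tau^2}.$$
So $\langle y,\sigma_3y\rangle=|y_1|^2-|y_2|^2$ varies by at most $5C/R$ on each of
the two pieces $\tau\leq-R$ and $\tau\geq R$. The propagators over these pieces are
therefore within $O(R^{-1/2})$ of diagonal unitary matrices. If $V$ is the
propagator over $[-R,R]$, it follows that
$$|Y^\alpha_{11}|=|V_{11}|+O(R^{-1/2}),$$
uniformly in $N$ and $\alpha$. Fix $R$ and let $N\to\infty$, with parameters
$\alpha_N\to\alpha$. Then $q_N$ tends to $q=\alpha p(\alpha)$ uniformly on $[-R,R]$,
so $V\to V^{q,R}$. Letting $R\to\infty$ and using (\ref{EQ_LZ}) gives
(\ref{EQ_profile}).
\end{proof}

\section{INFINITE DIMENSIONAL ESTIMATES}\label{SEC_infinite}

\subsection{Choice of the controls}

We drive (\ref{EQ_main}) by a weak field of frequency $\omega$ with a slowly varying
envelope $w$, and make this field two-valued by the usual pulse-width modulation.

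Let $c=0$ in the setting of Assumption \ref{ASS_bounded}, and $c=1/2$ in that of
Assumption \ref{ASS_basis}. Let $w:[0,S]\to\mathbf{C}$ be piecewise continuous with
$|w|\leq1/4$. The function
$$\tilde v_n(s)=c+w(s)e^{\ii\omega ns}+\overline{w(s)}e^{-\ii\omega ns}$$
has values in $[c-\frac12,c+\frac12]$. Cut $[0,S]$ into $n^2$ equal intervals. On
each of them let $v_n$ equal first $c+\frac12$ and then $c-\frac12$, with the switch
placed so that $v_n$ and $\tilde v_n$ have the same integral. Then $|v_n|\leq1$ and
\begin{equation}\label{EQ_pwm}
\Big|\int_0^s(v_n-\tilde v_n)\Big|\leq\frac{S}{n^2},\qquad0\leq s\leq S .
\end{equation}
Our control is $u_n(t)=v_n(t/n)/n$ on $[0,nS]$. Its values are $\pm1/(2n)$ if $c=0$,
and $0$ and $1/n$ if $c=1/2$. For large $n$, it satisfies the constraints of
Proposition \ref{PRO_main}.

\begin{proposition}\label{PRO_av}
Under the assumptions of Proposition \ref{PRO_main}, let $X^\alpha(s,s')$ be the
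propagator of $x'=\alpha Mx$, where
$$M(s)=\begin{pmatrix}c\,b_{11}&w(s)\,b_{12}\\
\overline{w(s)}\,b_{21}&c\,b_{22}\end{pmatrix}.$$
Then, for $j,k$ in $\{1,2\}$ and uniformly for $\alpha$ in $[0,1]$,
$$\lim_{n\to\infty}e^{\ii\lambda_jnS}
\langle\phi_j,\Upsilon^{u_n,\alpha}_{nS,0}\phi_k\rangle=X^\alpha_{jk}(S,0).$$
\end{proposition}

\subsection{Averaging by weak convergence}\label{SEC_averaging}

Fix $k$ and a sequence $\alpha_n\to\alpha$ in $[0,1]$. For $\nu$ in $\mathbf{R}$ and
$\chi$ in $H$, define on $[0,S]$ the function
$$g_n(\nu,\chi):s\mapsto e^{\ii\nu ns}
\langle\chi,\Upsilon^{u_n,\alpha_n}_{ns,0}\phi_k\rangle .$$
It is antilinear in $\chi$ and bounded by $\|\chi\|$. For $\xi$ in $\mathcal D$,
equation (\ref{EQ_weak}) reads
\begin{equation}\label{EQ_key}
g_n(\nu,\xi)'=-n\,g_n(\nu,(A+\ii\nu)\xi)-\alpha_nv_n\,g_n(\nu,B\xi).
\end{equation}

For two uniformly bounded sequences of functions, write $f_n\sim h_n$ if
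$\int_J(f_n-h_n)\to0$ for every interval $J\subset[0,S]$. Step functions being dense
in $L^1$, this means that $f_n-h_n\to0$ weakly-$*$ in $L^\infty$. In particular, the
relation is preserved under multiplication by a fixed bounded function.

\begin{lemma}\label{LEM_weak}
For all $\nu$ in $\mathbf{R}$ and $\chi$ in $H$,
\begin{align}
g_n(\nu,\chi)&\sim g_n(\nu,P_\nu\chi),\label{EQ_a}\\
v_n\,g_n(\nu,\chi)&\sim\tilde v_n\,g_n(\nu,\chi).\label{EQ_b}
\end{align}
\end{lemma}

The proof borrows the splitting into kernel and range from the classical proof of
the mean ergodic theorem \cite[Section II.5]{RS}.

\begin{proof}
Since $|g_n(\nu,\chi)|\leq\|\chi\|$, each relation holds on a closed subspace of
vectors $\chi$.

Relation (\ref{EQ_a}) is trivial on $\ker(A+\ii\nu)$. If $\chi=(A+\ii\nu)\xi$ with
$\xi$ in $\mathcal D$, then $P_\nu\chi=0$, and integrating (\ref{EQ_key}) gives
$$\Big|\int_Jg_n(\nu,\chi)\Big|\leq\frac{2\|\xi\|+S\|B\xi\|}{n}.$$
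Such vectors $\chi$ are dense in $\ker(A+\ii\nu)^\perp$, because $\mathcal D$ is a
core for the skew-adjoint operator $A+\ii\nu$. This proves (\ref{EQ_a}).

For $\chi$ in the dense subspace $\mathcal D$, (\ref{EQ_key}) shows that
$g_n(\nu,\chi)'=O(n)$. An integration by parts and (\ref{EQ_pwm}) give
$\int_J(v_n-\tilde v_n)g_n(\nu,\chi)=O(1/n)$. This proves (\ref{EQ_b}).
\end{proof}

\begin{proof}(Proposition \ref{PRO_av})
Let $x_n:[0,S]\to\mathbf{C}^2$ have coordinates $x_{n,j}=g_n(\lambda_j,\phi_j)$. By
(\ref{EQ_key}), then (\ref{EQ_b}),
\begin{align*}
x_{n,j}'&=-\alpha_nv_n\,g_n(\lambda_j,B\phi_j)\\
&\sim-\alpha\big[c\,g_n(\lambda_j,B\phi_j)+w\,g_n(\lambda_j+\omega,B\phi_j)\\
&\qquad\qquad+\bar w\,g_n(\lambda_j-\omega,B\phi_j)\big].
\end{align*}
Apply (\ref{EQ_a}) and Assumption \ref{ASS_nd} to each term. The terms of frequency
$\lambda_1-\omega$ or $\lambda_2+\omega$ are $\sim0$. The others have frequency
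$\lambda_l$ with $l$ in $\{1,2\}$, and
$$g_n(\lambda_l,B\phi_j)\sim\overline{b_{lj}}\,x_{n,l}=-b_{jl}\,x_{n,l},$$
the case $l=j$ being needed only if $c\neq0$. Hence $x_n'\sim\alpha Mx_n$. By
variation of constants,
\begin{multline*}
x_n(S)-X^\alpha(S,0)x_n(0)\\
=\int_0^SX^\alpha(S,s)\,(x_n'-\alpha Mx_n)(s)\,\dd s\longrightarrow0 .
\end{multline*}
Since $x_n(0)$ is the $k$-th basis vector of $\mathbf{C}^2$ and the sequence
$\alpha_n\to\alpha$ is arbitrary, the proposition follows.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}(Proposition \ref{PRO_main})
Up to a real multiple of the identity, $\ii M$ is the matrix in (\ref{EQ_aux}), with
$$\kappa=\ii c\,(b_{22}-b_{11})/2\in\mathbf{R},\qquad z=\ii b_{12}w .$$
So the entries of $X^\alpha(S,0)$ and $Y^\alpha$ have the same moduli. The entries
of a $2\times2$ unitary matrix have a common modulus $a$ on the diagonal, and
modulus $\sqrt{1-a^2}$ off it. The latter is uniformly continuous in $a$.

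Apply Proposition \ref{PRO_two} with $r=|b_{12}|/4$,
$f(\alpha)=|\langle\phi_1,\hat\Upsilon^\alpha\phi_1\rangle|$ and a small enough
tolerance, and translate the time interval to $[0,S]$. We obtain $w$, with
$|w|\leq1/4$, such that the four moduli $|X^\alpha_{jk}(S,0)|$ are within
$\varepsilon/2$ of $|\langle\phi_j,\hat\Upsilon^\alpha\phi_k\rangle|$ for all
$\alpha$. By Proposition \ref{PRO_av}, the control $u_n$ has the required properties
for $n$ large.
\end{proof}

\section{EXAMPLES}\label{SEC_examples}

\subsection{A particle in a box}

Take (\ref{EQ_bilinear}) on $(0,\pi)$ with Dirichlet conditions, $V=0$ and
$W(x)=x^2$. The eigenvalues $\lambda_k=k^2$ are simple, and neither
$\lambda_1-\omega=-2$ nor $\lambda_2+\omega=7$ is one of them. Moreover
$|b_{12}|=16/9$, so Proposition \ref{PRO_main} applies in both settings. Starting
from the ground state, a weak on--off field can thus excite the systems with
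$\alpha\geq2/3$ to the second level and leave those with $\alpha\leq1/3$ in the
first, with any prescribed accuracy. Here $\ii b_{kk}=\pi^2/3-1/(2k^2)$, so this
field comes from the chirp of Section \ref{SEC_chirp}.

\subsection{Multiple eigenvalues}\label{SEC_counter}

In the next two examples the only eigenvalues are $\lambda_1=0$ and $\lambda_2=1$,
so the non-degeneracy condition printed in \cite{Chambrion} holds. Yet
$|\langle\phi_2,\Upsilon^{u,1}_{T,0}\phi_1\rangle|$ stays away from $1$. The
conclusion of Proposition \ref{PRO_main} therefore fails when $\hat\Upsilon^\alpha$
is the rotation of angle $\pi\alpha/2$.

\emph{Item 2 of Assumption \ref{ASS_nd} cannot be dropped.} In $\mathbf{C}^3$, let
$A=-\ii\,\mathrm{diag}(0,1,1)$, $B\phi_1=\phi_2+\phi_3$ and
$B\phi_2=B\phi_3=-\phi_1$. The vector $\phi_2-\phi_3$ is an eigenvector of both $A$
and $B$, so the solution issued from $\phi_1$ remains orthogonal to it. Its
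coordinate on $\phi_2$ has modulus at most $1/\sqrt2$.

\emph{Item 3 cannot be dropped.} Let $H=L^2(\mathbf{R})\oplus\mathbf{C}\phi_2$,
$A=0\oplus(-\ii)$ and $\phi_1(x)=\pi^{-1/4}e^{-x^2/2}$. Let $B=B_0+B_1$, where
$B_0=(-\ii x)\oplus0$ and
$$B_1\psi=\tfrac12\big(\langle\phi_1,\psi\rangle\phi_2
-\langle\phi_2,\psi\rangle\phi_1\big).$$
Assumption \ref{ASS_basis} holds with $U=[0,1]$ and $\Phi$ made of $\phi_2$ and the
Hermite functions. Items 1 and 2 hold as well. For $u\geq0$, set
$\tau(t)=\int_0^tu$ and $\zeta(t)=e^{\tau(t)B_0}\phi_1$. Then
$\zeta'=(A+uB_0)\zeta$, $\langle\phi_2,\zeta\rangle=0$ and
$\langle\phi_1,\zeta\rangle=e^{-\tau^2/4}$. Duhamel's formula gives
\begin{align*}
|\langle\phi_2,\Upsilon^{u,1}_{T,0}\phi_1\rangle|
&\leq\int_0^Tu\,\|B_1\zeta\|\,\dd t\\
&\leq\frac12\int_0^\infty e^{-\tau^2/4}\,\dd\tau=\frac{\sqrt\pi}{2}<1 .
\end{align*}

\section{CONCLUSIONS}

\subsection{Comments on the proof}\label{SEC_comments}

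Section \ref{SEC_chirp} can be skipped under Assumption \ref{ASS_bounded}, and also
when $b_{11}=b_{22}$. It is there because a nontrivial nonnegative control has
positive mean, so that the diagonal of $B$ survives averaging. In
\cite[Section II-B]{Chambrion} this diagonal is removed by a change of variables,
and the resulting phase is absorbed in the control. That phase, however, is
proportional to $\alpha t(b_{11}-b_{22})$. If $b_{11}\neq b_{22}$, a control common
to all $\alpha$ cannot absorb it. The chirp makes use of this dependence on $\alpha$
instead.

The density argument in Lemma \ref{LEM_weak} gives no rate of convergence, and we
claim no bound on the control time.

\subsection{Perspectives}

Section \ref{SEC_averaging} uses only (\ref{EQ_weak}), conservation of the norm,
Assumption \ref{ASS_nd}, and the fact that $\mathcal D$ is a core for $A$ with
$\phi_1,\phi_2\in\mathcal D\subset D(B)$. If $B$ is merely $A$-bounded, one can take
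$\mathcal D=D(A)$, and the Kato--Rellich theorem provides the propagators for small
controls. Proposition \ref{PRO_main} therefore remains true with ``$A$-bounded'' in
place of ``bounded'' in Assumption \ref{ASS_bounded}. For such couplings, this is
the extension to a mixed spectrum and an unbounded $B$ conjectured in
\cite{Chambrion}. The other question raised there, on targets involving more than
two levels, is not addressed here.

\end{document}
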